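# Stochastic incremental mirror algorithms with Nesterov smoothing: a near-optimal rate for every summand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bitterlich and Grad minimize a sum of $m$ nonsmooth convex functions by random sweeps, in which a Nesterov smoothing of the $i$-th summand is evaluated with probability $p_i$. They prove an expected error of order $N^{-1/2}$ after $N$ sweeps. For the same problem and the same sweeping we give an algorithm whose expected error is at most $R\sum_i L_i(Np_i)^{-3/2}$, up to logarithmic factors. Here $R$ is a Bregman radius and $L_i$ is their constant for the $i$-th summand, with the operator norm replaced by the Frobenius norm. Each summand is thus charged only according to its own frequency of evaluation. We prove that for large $N$ this dimension-free bound is optimal up to logarithmic factors, for all $L_i$ and $p_i$. The probabilities $p_i\propto L_i^{2/5}$ are near-optimal even among adaptive selection rules. The results concern oracle calls, not arithmetic operations.

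**Keywords.** Mirror map, random sweeping, Nesterov smoothing, level method, nested convex sets, oracle complexity

## 1 Introduction

Mirror descent goes back to Nemirovski and Yudin [20] (see also [5]). Its incremental versions treat the summands of an objective function one at a time. They were used in tomography in [6] and equipped with random sweeping in [9]. Bitterlich and Grad [7] combined random sweeping with the smoothing technique of Nesterov [21]. Their main result [7, Theorem 3.12] and its composite version [7, Theorem 4.5] give the order $N^{-1/2}$ for the best objective value after $N$ sweeps.

Two lines of research reach higher orders. The first uses variance reduction or primal-dual coordinate steps [2, 3, 22, 23]. It attains the order $N^{-1}$, which is optimal when only Lipschitz constants are prescribed [23]. The second exploits finer information. For a single bilinear term with explicitly known composite parts, Karmarkar, O'Carroll and Sidford [11, Theorem 1.5] obtain the order $N^{-3/2}$ in matrix-vector products under a bound on the Frobenius norm (see also [12], and [16] for quadratic problems). Martínez-Rubio and Guzmán [19] reduce convex minimization to the chasing of nested convex sets [10]. Accelerated rates for mismatched norms are obtained in [18] (see also [17]). The methods of [11, 12, 17, 18, 19] access the whole objective function in each step, so under random sweeping they must wait for the rarest summand.

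In this paper we reach the order $N^{-3/2}$ without such waiting. The error is a sum of one term per summand, and each term depends only on the data and the activation probability of that summand. A lower bound shows that this sum is the correct one. To the best of our knowledge neither estimate was known.

The main tool is a rule for following nested convex sets whose squared displacements have a small sum in *every direction at once*. The rule needs no information on the operators in the summands, so one sequence of points serves all summands on their different time scales. We combine it with known devices: level sets and gap reduction [13, 15], stored linearizations [8], and a separate evaluation point for each summand [14].

## 2 Preliminaries

The space $\mathbb R^n$ carries the Euclidean norm, and $\preceq$ is the semidefinite order. For a linear operator $A$ with singular values $s_1\ge s_2\ge\dots$, continued by zeros, and for $\kappa>0$ we put

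$$\|A\|_{(\kappa)}:=\Big(\sum_{j\le\lceil\kappa\rceil}s_j^2\Big)^{1/2}.$$

Then $\|A\|\le\|A\|_{(\kappa)}\le\min\{\|A\|_F,\sqrt{\lceil\kappa\rceil}\,\|A\|\}$, where $\|A\|_F$ is the Frobenius norm. Computing the trace in an eigenbasis of $A^*A$ shows that

$$0\preceq Q\preceq\beta I,\quad \operatorname{tr}Q\le\beta\kappa\quad\Longrightarrow\quad\operatorname{tr}(A^*AQ)\le\beta\|A\|_{(\kappa)}^2.\tag{1}$$

Let $\varphi$ be proper, lower semicontinuous and $\mu$-strongly convex. Its conjugate $\Psi=\varphi^*$ is finite and differentiable. The gradient $\nabla\Psi(\xi)$ is the maximizer of $\langle\xi,\cdot\rangle-\varphi$ and is $(1/\mu)$-Lipschitz continuous in $\xi$. Every convex function with a $(1/\mu)$-Lipschitz continuous gradient satisfies

$$0\le\Psi(\xi')-\Psi(\xi)-\langle\nabla\Psi(\xi),\xi'-\xi\rangle\le\frac1{2\mu}\|\xi'-\xi\|^2.\tag{2}$$

As in [7], $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $H$ is proper, lower semicontinuous and $\sigma$-strongly convex with $C=\operatorname{cl}(\operatorname{dom}H)$. We fix $x_0$, $y_0\in\partial H(x_0)$ and $R>0$, and define

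$$h(x):=\frac{H(x)-H(x_0)-\langle y_0,x-x_0\rangle}{\sigma},\qquad X:=\{x:h(x)\le R^2/2\}.$$

After a translation we assume $x_0=0$. The function $h$ is $1$-strongly convex and $h\ge\frac12\|\cdot\|^2$. Hence $X$ is a compact convex subset of $C$ that lies in the ball of radius $R$ around the origin.

## 3 A smoothed mirror map for nested convex sets

**Problem 3.1.** *An integer $\nu\ge16$ is given, and nonempty compact convex sets $X=K_0\supseteq K_1\supseteq\dots\supseteq K_\nu$ are revealed one by one. After seeing $K_t$ we choose a point $c_t\in X$. The points should move little in each direction, and $c_t\in K_t$ should hold for at least half of the indices. Each set may depend on the earlier points.*

Put $\mu:=\nu/(2R^2)$. For a nonempty compact convex set $K\subseteq X$ let

$$\Psi_K(\xi):=\max_{x\in K}\{\langle\xi,x\rangle-\mu h(x)\}.$$

Its gradient is a mirror map with values in $K$. Let $\mathcal C$ be the class of convex functions whose gradient is $(1/\mu)$-Lipschitz continuous and takes values in $X$. It contains every $\Psi_K$ and is closed under convex combinations and Gaussian convolutions.

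For $M\succeq I$ we write $\mathsf E_M G$ for the integral of $G$ with respect to the centered Gaussian law with covariance $\mu(M-I)$. The next lemma adapts the movement estimate for Steiner points from [10] to Gaussian smoothings of conjugates, as used in online learning [1].

**Lemma 3.2.** *Let $G\ge0$ be a difference of two functions in $\mathcal C$, let $I\preceq M\preceq(1+\nu/4)I$ and put $v:=\mathsf E_M\nabla G$. Then $\mu\|v\|^2\le2\,\mathsf E_MG$. If $\mathsf E_MG\le1$, then also*

$$\sqrt\mu\,\|M^{1/2}v\|\le3\sqrt{\ln\nu}.$$

*Proof.* By (2),

$$0\le G(\xi-\mu\nabla G(\xi))\le G(\xi)-\frac\mu2\|\nabla G(\xi)\|^2.$$

Jensen's inequality gives the first assertion.

For the second, let $\Sigma:=\mu(M-I)$ and let $e$ be a unit vector. Write a standard Gaussian vector as $\zeta e+Z$, where $Z\perp e$ is independent of the standard Gaussian scalar $\zeta$. Put $\varphi(s):=\mathbb E\,G(\Sigma^{1/2}(se+Z))$. Then $\varphi\ge0$ and $\mathbb E\varphi(\zeta)\le1$. Moreover, $\varphi$ is Lipschitz continuous with constant $2R\|\Sigma\|^{1/2}\le\nu/\sqrt2$, so

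$$\mathbb E\varphi(\zeta)^2\le1+\nu^2/2\le\nu^2.$$

For $s:=2\sqrt{\ln\nu}$ one has $\mathbb E(\zeta-s)_+^2\le e^{-s^2/2}=\nu^{-2}$. Integration by parts and the Cauchy–Schwarz inequality yield

$$\langle e,\Sigma^{1/2}v\rangle=\mathbb E\varphi'(\zeta)=\mathbb E[\zeta\varphi(\zeta)]\le s+\mathbb E[(\zeta-s)_+\varphi(\zeta)]\le s+1.$$

Therefore $\mu\|M^{1/2}v\|^2=\mu\|v\|^2+\|\Sigma^{1/2}v\|^2\le2+(s+1)^2\le9\ln\nu$. □

The following algorithm spreads a large change of the set over several steps. It also increases the smoothing along the directions in which it has moved.

**Algorithm 3.3**

Set $\Psi_0:=\Psi_X$, $c_0:=0$ and $M_{-1}:=M_0:=I$, and abbreviate $\mathsf E_t:=\mathsf E_{M_t}$.

**For** $t=1,\dots,\nu$, on receiving $K_t$, compute

$$\begin{aligned}
q_t&:=\mathsf E_{t-1}(\Psi_{t-1}-\Psi_{K_t}),\qquad\theta_t:=1/\max\{1,q_t\},\\
\Psi_t&:=(1-\theta_t)\Psi_{t-1}+\theta_t\Psi_{K_t},\qquad c_t:=\mathsf E_{t-1}\nabla\Psi_t,\\
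w_t&:=\frac{\sqrt\mu}{13\sqrt{\ln\nu}}\,M_{t-1}^{1/2}(c_t-c_{t-1}),\qquad M_t:=M_{t-1}+w_tw_t^\top.
\end{aligned}$$

Step $t$ is called *accepted* if $q_t\le1$.

**Theorem 3.4.** *The points generated by Algorithm 3.3 lie in $X$ and have the following properties.*

*(a) At least $\nu/2$ steps are accepted, and $c_t\in K_t$ at every accepted step.*

*(b) For $0\le s<t\le\nu$ one has $\|c_t-c_s\|^2\le8R^2(t-s)/\nu$.*

*(c) One has*

$$\sum_{t=1}^\nu(c_t-c_{t-1})(c_t-c_{t-1})^\top\preceq\frac{338R^2\ln^3\nu}{\nu}\,I.$$

*Proof.* By induction, $\Psi_t\in\mathcal C$ and $\Psi_{t-1}\ge\Psi_t\ge\Psi_{K_t}$. In particular $c_t\in X$. By construction,

$$\mathsf E_{t-1}(\Psi_{t-1}-\Psi_t)=\min\{1,q_t\}.\tag{3}$$

For $0\le s<t$, let $\Psi_{s,t}\in\mathcal C$ be the convolution of $\Psi_s$ with the centered Gaussian law of covariance $\mu(M_{t-1}-M_{s-1})$. Then $\mathsf E_{s-1}\Psi_{s,t}=\mathsf E_{t-1}\Psi_s$, and the same holds for the gradients. Together with (2) this gives

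$$0\le\Psi_{s,t}-\Psi_s\le\tfrac12\operatorname{tr}(M_{t-1}-M_{s-1}),\tag{4}$$

$$c_t-c_s=\mathsf E_{s-1}\nabla(\Psi_{s,t}-\Psi_s)-\mathsf E_{t-1}\nabla(\Psi_s-\Psi_t).\tag{5}$$

We first show by induction that $\|w_t\|\le1/2$. If this holds for the earlier indices, then $M_{t-1}\preceq(1+\nu/4)I$ and $M_{t-1}\preceq\frac54M_{t-2}$. By (3) and (4), the second part of Lemma 3.2 applies to both terms of (5) with $s=t-1$. Thus

$$\sqrt\mu\,\|M_{t-1}^{1/2}(c_t-c_{t-1})\|\le3\big(\sqrt{5/4}+1\big)\sqrt{\ln\nu}\le\tfrac{13}2\sqrt{\ln\nu},$$

which completes the induction. Consequently the upper bound in (4) is at most $(t-s)/8$.

(a) Put $\Phi_t:=\mathsf E_{t-1}\Psi_t$. From (3) and (4) we get

$$-\min\{1,q_t\}\le\Phi_t-\Phi_{t-1}\le\tfrac18-\min\{1,q_t\}.\tag{6}$$

Now $\Phi_0=0$, while Jensen's inequality gives $\Phi_\nu\ge\Psi_{K_\nu}(0)\ge-\mu R^2/2=-\nu/4$. Summing (6) shows that at most $3\nu/8$ steps have $q_t>1$. At every other step $\Psi_t=\Psi_{K_t}$, so $c_t$ is an average of points of $K_t$.

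(b) By (4) and (6),

$$\mathsf E_{t-1}(\Psi_s-\Psi_t)\le\Phi_s+\tfrac18(t-s)-\Phi_t\le\tfrac98(t-s).$$

The first part of Lemma 3.2, applied to both terms of (5), gives $\sqrt\mu\,\|c_t-c_s\|\le(\frac12+\frac32)\sqrt{t-s}$. This is (b).

(c) We follow the resolvents under the rank-one updates, a device familiar from [4]. For $s\ge0$ let $B_t(s):=(M_t+sI)^{-1}$. The Sherman–Morrison formula and $\|w_t\|\le1/2$ imply

$$B_{t-1}(s)w_tw_t^\top B_{t-1}(s)\preceq\tfrac54\big(B_{t-1}(s)-B_t(s)\big).$$

Summing over $t$ and using $M_\nu\preceq(1+\nu)I$, we obtain for every unit vector $e$

$$\sum_{t=1}^\nu\langle e,B_{t-1}(s)w_t\rangle^2\le\frac54\Big(\frac1{1+s}-\frac1{1+\nu+s}\Big)\le\frac54\min\Big\{1,\frac1s,\frac\nu{s^2}\Big\}.$$

Since $M_t^{-1/2}=\pi^{-1}\int_0^\infty B_t(s)s^{-1/2}\,ds$, Minkowski's integral inequality yields

$$\Big(\sum_{t=1}^\nu\langle e,M_{t-1}^{-1/2}w_t\rangle^2\Big)^{1/2}\le\frac{\sqrt5}{2\pi}\Big(\int_0^1\frac{ds}{\sqrt s}+\int_1^\nu\frac{ds}s+\int_\nu^\infty\frac{\sqrt\nu\,ds}{s^{3/2}}\Big)=\frac{\sqrt5}{2\pi}(4+\ln\nu)\le\ln\nu.$$

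It remains to insert $c_t-c_{t-1}=13\sqrt{(\ln\nu)/\mu}\;M_{t-1}^{-1/2}w_t$. □

## 4 A stochastic incremental mirror level algorithm with Nesterov smoothing

**Problem 4.1.** *Minimize over $C$ the function*

$$F:=\sum_{i=1}^mf_i+g,\qquad f_i(x)=\max_{u\in U_i}\{\langle A_ix,u\rangle-\phi_i(u)\}.$$

*Here $U_i\subseteq\mathbb R^{d_i}$ is compact and convex, and $A_i:\mathbb R^n\to\mathbb R^{d_i}$ is linear. The functions $\phi_i$ and $g$ are proper, convex and lower semicontinuous, with $U_i\cap\operatorname{dom}\phi_i\ne\emptyset$ and $X\cap\operatorname{dom}g\ne\emptyset$.*

We measure the error against $F_R:=\min_XF$. This is the optimal value as soon as $X$ contains a solution. Like the optimal stepsizes in [7, Corollary 3.13], our algorithm uses the radius $R$ as an input.

**Remark 4.2.** In [7] the formula for the lower semicontinuous function $f_i$ is required only on its domain, which contains $\operatorname{Im}\nabla H^*$. That domain is closed, because the formula defines a finite continuous function. Since $\operatorname{Im}\nabla H^*$ is dense in $C$, the formula holds on all of $C$. So Problem 4.1 covers [7, Problems 3.1 and 4.1].

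Let $b_i$ be a continuous $1$-strongly convex prox-function on $U_i$, with minimizer $u_i^c$, minimum $0$ and maximum $D_i$. As in [7], the relevant size of $U_i$ is

$$r_i:=\sqrt{2D_i+\|u_i^c\|^2}.$$

Constant summands play no role, so in this section we assume $r_i>0$ and $A_i\ne0$. Every $u\in U_i$ satisfies $\|u\|\le\sqrt{2D_i}+\|u_i^c\|\le\sqrt2\,r_i$. Hence

$$|f_i(x)-f_i(y)|\le3Rr_i\|A_i\|\qquad(x,y\in X).\tag{7}$$

For $\gamma>0$, the Nesterov smoothing [21] of $f_i$ is

$$f_i^\gamma(x):=\max_{u\in U_i}\{\langle A_ix,u\rangle-\phi_i(u)-\gamma b_i(u)\}.$$

If $\ell$ is its linearization at a point $z$, then the definition and (2) give

$$f_i^\gamma\le f_i\le f_i^\gamma+\frac{\gamma r_i^2}2,\qquad\ell(x)\le f_i^\gamma(x)\le\ell(x)+\frac1{2\gamma}\|A_i(x-z)\|^2.\tag{8}$$

**Definition 4.3.** A *call* to summand $i$ at $z\in C$ with parameter $\gamma>0$ returns $f_i^\gamma(z)$ and $\nabla f_i^\gamma(z)$, which both come from one maximization over $U_i$. In a *sweep* some summands are active, and each active summand may be called once. Under *random sweeping*, summand $i$ is active with probability $p_i\in(0,1]$, independently over all summands and sweeps. Given positive integers $P_i$, the activations are *regular* if each $i$ is active at least once in any $P_i$ consecutive sweeps.

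Fix a number of sweeps $N\ge3$, positive integers $P_i$ and numbers $a_i\ge\|A_i\|_{(N/P_i)}$. Put

$$P:=\max_iP_i,\qquad W_k:=\frac{k(k+1)}2,\qquad\mathcal E(\nu):=78R\sum_ir_ia_i\Big(\frac{P_i\ln N}\nu\Big)^{3/2}.$$

The first algorithm tests a level $\lambda\in\mathbb R$. It maintains a weighted average of the accepted points. An active summand is called where this average would be if the current point were accepted $P_i$ more times.

**Algorithm 4.4** (level $\lambda$, length $\nu\ge16$)

1. Set $\gamma_i:=52R(a_i/r_i)(P_i\ln N/\nu)^{3/2}$, $k:=0$, $S:=0$ and $K_0:=X$. Start Algorithm 3.3.
2. During $P$ preparatory sweeps, store for each active $i$ the linearization $\ell_i$ of $f_i^{\gamma_i}$ at $0$.
3. **For** $t=1,\dots,\nu$ perform one sweep:
   - For each active $i$, replace $\ell_i$ by the linearization of $f_i^{\gamma_i}$ at
   $$\frac{S+(W_{k+P_i}-W_k)\,c_{t-1}}{W_{k+P_i}}.$$
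   - Set $K_t:=\{x\in K_{t-1}:\sum_i\ell_i(x)+g(x)\le\lambda\}$. If $K_t=\emptyset$, **return** "empty".
   - Obtain $c_t$ from Algorithm 3.3. If the step is accepted, set $k:=k+1$ and then $S:=S+kc_t$.
4. **Return** $\bar x:=S/W_k$.

All calls are made at convex combinations of points of $X$, hence in $C$.

**Lemma 4.5.** *Let $16\le\nu\le N$ and let the activations be regular. If Algorithm 4.4 returns "empty", then $F_R>\lambda$. Otherwise $\bar x\in X$ and $F(\bar x)\le\lambda+\mathcal E(\nu)$.*

*Proof.* Since $\ell_i\le f_i$, every $K_t$ contains $\{x\in X:F(x)\le\lambda\}$. This proves the first assertion.

Suppose that no $K_t$ is empty. Let $v_1,\dots,v_J$ be the accepted points, so that $J\ge\nu/2$ by Theorem 3.4(a). Put $\bar x_0:=0$ and $\bar x_k:=W_k^{-1}\sum_{j\le k}jv_j$ for $k\ge1$.

Fix $i$ and write $f:=f_i^{\gamma_i}$. The preparatory linearization is the one that an activation at $t=1$ would produce, so we may regard $i$ as active at $t=1$. Let $\tau(t)$ be the last step up to $t$ at which $i$ is active. By regularity, $t-\tau(t)+1\le P_i$.

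Consider one linearization $\ell$, formed at step $\tau$ when $k$ points had been accepted. Its base point is

$$(1-\alpha)\bar x_k+\alpha c_{\tau-1},\qquad\alpha:=\frac{W_{k+P_i}-W_k}{W_{k+P_i}}\le\frac{2P_i}{k+P_i+1}.$$

Let $v_{k+1},\dots,v_{k'}$ be the points accepted while $\ell$ is stored. Then $k'\le k+P_i$. For these indices put $z_j:=(1-\alpha)\bar x_k+\alpha v_j$. By (8),

$$f(z_j)\le(1-\alpha)f(\bar x_k)+\alpha\ell(v_j)+\frac{\alpha^2}{2\gamma_i}\|A_i(v_j-c_{\tau-1})\|^2.$$

Moreover,

$$W_{k'}\bar x_{k'}=\Big(W_k-\frac{1-\alpha}\alpha(W_{k'}-W_k)\Big)\bar x_k+\sum_{j=k+1}^{k'}\frac j\alpha z_j.$$

The coefficients add up to $W_{k'}$. They are nonnegative because $k'\le k+P_i$ and $(1-\alpha)/\alpha=W_k/(W_{k+P_i}-W_k)$. Convexity and $j\alpha\le2P_i$ therefore give

$$W_{k'}f(\bar x_{k'})\le W_kf(\bar x_k)+\sum_{j=k+1}^{k'}\Big(j\ell(v_j)+\frac{P_i}{\gamma_i}\|A_i(v_j-c_{\tau-1})\|^2\Big).$$

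We add these inequalities over all linearizations of summand $i$. Let $\ell_{i,j}$ be the one stored when $v_j$ is accepted, and put

$$Q_i:=\sum_{t=1}^\nu(c_t-c_{\tau(t)-1})(c_t-c_{\tau(t)-1})^\top.$$

Then

$$W_Jf_i^{\gamma_i}(\bar x)\le\sum_{j=1}^Jj\ell_{i,j}(v_j)+\frac{P_i}{\gamma_i}\operatorname{tr}(A_i^*A_iQ_i).\tag{9}$$

Each difference in $Q_i$ is a sum of at most $P_i$ consecutive increments, and each increment occurs in at most $P_i$ differences. The Cauchy–Schwarz inequality and Theorem 3.4(c) thus yield

$$Q_i\preceq\beta_iI,\qquad\beta_i:=\frac{338R^2P_i^2\ln^3N}\nu.$$

By Theorem 3.4(b), $\operatorname{tr}Q_i\le8R^2P_i\le\beta_iN/P_i$. So (1) bounds the trace in (9) by $\beta_ia_i^2$.

By Theorem 3.4(a), every accepted point satisfies $\sum_i\ell_{i,j}(v_j)+g(v_j)\le\lambda$. We sum (9) over $i$ and use (8), the convexity of $g$ and $W_J\ge\nu^2/8$. This gives

$$F(\bar x)\le\lambda+\sum_i\Big(\frac{52^2R^2a_i^2P_i^3\ln^3N}{\gamma_i\nu^3}+\frac{\gamma_ir_i^2}2\Big)=\lambda+\mathcal E(\nu).$$

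□

The full method reduces the gap between a lower and an upper bound by repeated level tests.

**Algorithm 4.6**

1. Discard all summands with $P_i>N/(140\ln N)$. From now on $P$, $\mathcal E$ and all sums refer to the remaining ones. If none remains, or as soon as one of them violates regularity, **return** a minimizer of $g$ over $X$.
2. During $P$ sweeps obtain the linearizations $\ell_i$ of $f_i^{Ra_i/r_i}$ at $0$. Let $\hat x$ minimize $\sum_i\ell_i+g$ over $X$, and let $\underline\lambda$ be the minimal value. Set $\Delta:=R\sum_ir_ia_i$.
3. **While** $\Delta>81\,\mathcal E(N)$:
   - Let $\nu$ be the least integer with $\nu\ge16$ and $\mathcal E(\nu)\le\Delta/3$.
   - Run Algorithm 4.4 with level $\lambda:=\underline\lambda+\Delta/3$ and length $\nu$.
   - If it returns "empty", set $\underline\lambda:=\lambda$. Otherwise set $\hat x:=\bar x$.
   - Set $\Delta:=2\Delta/3$.
4. **Return** $\hat x$.

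The following theorem is our main result.

**Theorem 4.7.** *For Problem 4.1 and every $N\ge3$, Algorithm 4.6 uses at most $N$ sweeps and returns a point $\hat x\in X$ with the following properties.*

*(a) For every regular sequence of activations,*

$$F(\hat x)-F_R\le6400\,R\sum_{i=1}^mr_ia_i\Big(\frac{P_i\ln N}N\Big)^{3/2}.$$

*(b) Under random sweeping, take $P_i:=\lceil\ln(mN^3)/p_i\rceil$ and any $a_i\ge\|A_i\|_{(Np_i)}$. With $\Lambda:=52000\,(\ln N\cdot\ln(mN))^{3/2}$, one has*

$$\mathbb E\,F(\hat x)-F_R\le\Lambda R\sum_{i=1}^m\frac{r_ia_i}{(Np_i)^{3/2}}.\tag{10}$$

*In particular, (10) holds with $a_i=\|A_i\|_F$.*

*Proof.* We begin by counting the sweeps, assuming that some summand remains. In the $s$-th pass through the loop, $s=0,1,\dots$, the gap is $\Delta_s=(2/3)^s\Delta_0$. Since $\mathcal E(N)\ge\Delta_0N^{-3/2}$, there are at most $4\ln N$ passes. Their lengths satisfy

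$$\nu_s\le16+N\big(3\mathcal E(N)/\Delta_s\big)^{2/3}.$$

The second terms form a geometric sequence whose last and largest member is at most $N/9$. Their sum is therefore at most $N/\big(9(1-(2/3)^{2/3})\big)<N/2$. The total number of sweeps is at most

$$P+4(P+16)\ln N+N/2\le69P\ln N+N/2\le N.$$

In particular, every $\nu_s\le N$.

(a) Let $F'$ be the objective function without the discarded summands. We claim that, after step 2 and after every pass,

$$\underline\lambda\le\min_XF'\le F'(\hat x)\le\underline\lambda+\Delta.\tag{11}$$

After step 2 this follows from (8), which gives $0\le f_i-\ell_i\le Rr_ia_i$ on $X$. For a pass through the loop we apply Lemma 4.5 to $F'$. Either $\underline\lambda+\Delta/3$ is a valid lower bound, or $F'(\bar x)\le\underline\lambda+2\Delta/3$. In both cases (11) is preserved.

At termination, $F'(\hat x)-\min_XF'\le81\,\mathcal E(N)$, and $81\cdot78\le6400$. If no summand remains, this error is zero. By (7), each discarded summand adds at most

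$$3Rr_ia_i\le3\cdot140^{3/2}Rr_ia_i\Big(\frac{P_i\ln N}N\Big)^{3/2}$$

to the error. Since $3\cdot140^{3/2}\le6400$, this proves (a).

(b) We have $N/P_i\le Np_i$, so the numbers $a_i$ are admissible. A given block of $P_i$ sweeps misses summand $i$ with probability at most $e^{-p_iP_i}\le1/(mN^3)$. Hence the first $N$ sweeps are regular with probability at least $1-N^{-2}$.

We have $P_i\le4\ln(mN)/p_i$, so the bound in (a) is at most the right-hand side of (10) with $51200$ in place of $52000$. This bound applies whenever the algorithm meets no violation of regularity. Otherwise it returns a minimizer of $g$ over $X$, whose error is at most $3R\sum_ir_ia_i$ by (7). That case contributes at most $3N^{-2}R\sum_ir_ia_i$ to the expectation, and (10) follows. □

The next corollary gives the best probabilities for this bound.

**Corollary 4.8.** *Let $L_i\ge r_i\|A_i\|_F$, take $a_i:=L_i/r_i$ and choose*

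$$p_i:=L_i^{2/5}\Big/\sum_{j=1}^mL_j^{2/5}.$$

*Then Algorithm 4.6, with $P_i$ as in Theorem 4.7(b), makes at most $N$ calls in expectation, and*

$$\mathbb E\,F(\hat x)-F_R\le\Lambda R\Big(\sum_{i=1}^mL_i^{2/5}\Big)^{5/2}N^{-3/2}.$$

*This choice minimizes the right-hand side of (10) subject to $\sum_ip_i=1$.*

*Proof.* Insert the probabilities into (10). For any probabilities with sum one, Hölder's inequality gives

$$\sum_iL_i^{2/5}=\sum_i(L_ip_i^{-3/2})^{2/5}p_i^{3/5}\le\Big(\sum_iL_ip_i^{-3/2}\Big)^{2/5}.$$

□

**Remark 4.9.** Let $\Pi:=(\sum_ip_i^{-2})^{1/2}$. With optimized stepsizes, the bound in [7, Theorem 3.12] is of order

$$R\Big(\sum_ir_i\|A_i\|\Big)\sqrt{\Pi/N}.$$

In [7, Theorem 4.5], $\Pi$ is replaced by $\Pi+m$. By (7), these bounds improve on the trivial order only when $N\ge\Pi$. In that range $Np_i\ge1$, and we may take $a_i=\sqrt{2Np_i}\,\|A_i\|$. Then the right-hand side of (10) is at most

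$$\sqrt2\,\Lambda R\Big(\sum_ir_i\|A_i\|\Big)\frac\Pi N.$$

So, apart from $\Lambda$, the convergence factor of [7] is squared even when only operator norms are known. The choice between the two norms can be made separately for each summand.

**Remark 4.10.** The algorithm accesses $A_i$ and $\phi_i$ only through calls and the numbers $a_i$. Between calls it evaluates Gaussian integrals and solves convex problems involving $H$, $g$ and the stored affine functions. We assume that these operations are exact. They are much more expensive than a step of the algorithms in [7], and we claim no gain in running time or memory.

## 5 Lower bounds for incremental algorithms with Nesterov smoothing

In this section $C=X$ is the ball of radius $R$ around the origin, $H=\frac12\|\cdot\|^2$ on $C$, and $g=0$. Let $\mathcal F(L_1,\dots,L_m)$ be the class of instances of Problem 4.1 with $r_i\|A_i\|_F\le L_i$ for all $i$.

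A *method* knows $R$, $L_i$, $U_i$ and $b_i$, and learns about $A_i$ and $\phi_i$ only through calls. It may choose the summands, the points in $C$ and the smoothing parameters adaptively and at random. It finally returns a point $\hat x\in C$. We write $T_i$ for its number of calls to summand $i$. Random activations count as part of its internal randomness, so Algorithm 4.6 and [7, Algorithm 3.10] are methods in this sense.

The proof below uses a chain of hidden orthonormal directions with insensitive zones, following Woodworth and Srebro [23]. We distribute the links of one chain at random among the summands.

**Theorem 5.1.** *Let $\rho\in\mathbb R^m$ be a probability vector and let $L>0$. Let $\kappa$ satisfy $\kappa\rho_i\ge\ln(8m)$ whenever $\rho_i>0$, and let $n$ be sufficiently large in terms of $\kappa$. Suppose that a method satisfies $\mathbb E\sum_i\rho_iT_i\le\kappa$ on every instance in $\mathcal F(\rho_1L,\dots,\rho_mL)$. Then on some instance in this class*

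$$\mathbb E\,F(\hat x)-F_R\ge\frac{RL}{26000\,\kappa^{3/2}}.$$

*Proof.* Put

$$J:=\lceil64\kappa\rceil\le65\kappa,\qquad\delta:=\frac R{\sqrt J},\qquad\eta:=\frac\delta{4J},\qquad\omega:=\frac L{3J}.$$

Draw a uniformly distributed orthonormal system $e_1,\dots,e_J$ in $\mathbb R^n$. Independently, draw independent indices $o_1,\dots,o_J$ with law $\rho$. Define the links

$$t_1(x):=\delta-\langle e_1,x\rangle,\qquad t_j(x):=\langle e_{j-1}-e_j,x\rangle\quad(2\le j\le J),$$

and let $f_i(x):=\omega\sum_{j:\,o_j=i}(t_j(x)-\eta)_+$. The point $\delta\sum_je_j$ lies in $C$, so $F_R=0$. Since $\sum_jt_j(x)=\delta-\langle e_J,x\rangle$, we have

$$\langle e_J,x\rangle\le\delta/4\quad\Longrightarrow\quad F(x)\ge\frac{\omega\delta}2=\frac{RL}{6J^{3/2}}.\tag{12}$$

*Membership in the class.* Let $d_i:=\max\{1,\lfloor2J\rho_i\rfloor\}$, $U_i:=[0,1]^{d_i}$ and $b_i:=\frac12\|\cdot\|^2$, so that $r_i=\sqrt{d_i}$. Let $\mathcal G$ be the event that every summand $i$ receives at most $2J\rho_i$ links. Chernoff's inequality bounds the failure probability for each $i$ with $\rho_i>0$ by $e^{-J\rho_i/3}\le1/(8m)$. Hence $\mathbb P(\mathcal G)\ge7/8$.

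On $\mathcal G$, take as rows of $A_i$ the vectors $\omega\nabla t_j$ with $o_j=i$, padded by zero rows, and put the constant terms into a linear function $\phi_i$. This represents $f_i$ as in Problem 4.1, with

$$r_i\|A_i\|_F\le2\sqrt2\,\omega J\rho_i\le\rho_iL.$$

The smoothing is

$$f_i^\gamma(x)=\sum_{j:\,o_j=i}\ \max_{0\le v\le1}\big\{v\omega(t_j(x)-\eta)-\gamma v^2/2\big\}.$$

For every $\gamma>0$, the $j$-th term and its gradient vanish when $t_j(x)\le\eta$.

*A simulated run.* We run the method in stages, beginning with stage $1$. Stage $j\le J$ ends when summand $o_j$ is called. Each call is answered using only the links whose stages have ended, including a stage ended by that call.

A call to summand $i$ costs $\rho_i$, and we abort before the total cost exceeds $8\kappa$. Calls of cost zero always return zero and may be ignored. Every other call costs at least $1/\kappa$. So at most $8\kappa^2+1$ points are submitted, counting the output.

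The points submitted in stages $1,\dots,l$ are determined by the internal randomness, the indices $o_j$ and the vectors $e_1,\dots,e_{l-1}$. Given these, $e_l$ is uniform on the unit sphere of a subspace of dimension at least $n-J$. By Chebyshev's inequality, each such point $x$ satisfies $|\langle e_l,x\rangle|>\eta/2$ with probability at most $4R^2/(\eta^2(n-J))$. For large $n$, a union bound shows that with probability at least $7/8$

$$|\langle e_l,x\rangle|\le\eta/2\quad\text{whenever }x\text{ is submitted in a stage }j\le l\le J.\tag{13}$$

Under (13), the links $l>j$ do not contribute to a call in stage $j$. Link $j$ either belongs to another summand or is included in the answer. Thus all simulated answers are the true ones.

*Progress of the simulation.* Call a stage *cheap* if it is completed at a cost of at most $1/4$. Condition on the internal randomness, all the vectors $e_l$ and the indices $o_1,\dots,o_{j-1}$. The calls in stage $j$ then follow a fixed sequence until $o_j$ is called. The summands reached within cost $1/4$ have total $\rho$-mass at most $1/4$. So stage $j$ is cheap with probability at most $1/4$.

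At most $32\kappa\le J/2$ completed stages are not cheap. Completing all $J$ stages therefore requires at least $J/2$ cheap ones. By Markov's inequality this has probability at most $1/2$.

*Conclusion.* By Markov's inequality again, the event that $\mathcal G$ holds and the true run costs more than $8\kappa$ has probability at most $1/8$. Hence, with probability at least $1-3/8-1/2=1/8$, both $\mathcal G$ and (13) hold, the true run agrees with the simulation, and it stops before completing stage $J$. In that case (12) applies to $\hat x$. Averaging over the instances in $\mathcal G$ gives one whose expected error is at least

$$\frac{RL}{48J^{3/2}}\ge\frac{RL}{26000\,\kappa^{3/2}}.$$

□

**Corollary 5.2.** *Let $L_1,\dots,L_m>0$. There is an absolute constant $c>0$ such that the following holds in sufficiently large dimension.*

*(a) Suppose that $Np_iL_i\ge\ln(8m)\sum_jL_j$ for all $i$. Every method confined to $N$ random sweeps has, on some instance in $\mathcal F(L_1,\dots,L_m)$, expected error at least*

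$$\frac{cR}{\ln N}\sum_{i=1}^m\frac{L_i}{(Np_i)^{3/2}}.$$

*(b) Suppose that $T\ge m^2\ln(8m)$. Every method that makes at most $T$ calls in expectation on this class has, on some instance, expected error at least*

$$\frac{cR}{(1+\ln m)^{5/2}}\Big(\sum_{i=1}^mL_i^{2/5}\Big)^{5/2}T^{-3/2}.$$

*Proof.* (a) The hypothesis implies $N\ge3$ and $p_i\ge1/N$. Split the indices into at most $1+\log_2N$ groups, in each of which the probabilities differ by a factor of at most two. Let $I$ be the group with the largest contribution to $\sum_iL_i(Np_i)^{-3/2}$. Apply Theorem 5.1 with

$$L:=\sum_{i\in I}L_i,\qquad\kappa:=N\max_{i\in I}p_i,$$

and with $\rho_i:=L_i/L$ for $i\in I$ and $\rho_i:=0$ otherwise. The claim follows from $L\kappa^{-3/2}\ge2^{-3/2}\sum_{i\in I}L_i(Np_i)^{-3/2}$.

(b) Assume $L_1\ge\dots\ge L_m$, and let $k$ maximize $k^{5/2}L_k$. Apply Theorem 5.1 with $\rho$ uniform on $\{1,\dots,k\}$, $L:=kL_k$ and $\kappa:=T/k$. This gives the lower bound $Rk^{5/2}L_kT^{-3/2}/26000$. Finally, $L_i^{2/5}\le kL_k^{2/5}/i$ for all $i$, so $\sum_iL_i^{2/5}\le(1+\ln m)\,kL_k^{2/5}$. □

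**Remark 5.3.** Some lower threshold on the budget is necessary. For $L_i=L/m$, smoothing with accelerated variance reduction gives an error of order $RL\sqrt m/T$ once $T$ exceeds $m$ by a logarithmic factor [3, 23]. This is smaller than $RL(m/T)^{3/2}$ when $T<m^2$. In that range our bound does not improve on variance reduction, and the threshold in Corollary 5.2(b) is sharp up to logarithmic factors. The dimension must also grow with the budget, because cutting plane methods converge linearly in fixed dimension.

## 6 An application

Consider the weighted location problem with linear observations

$$\min_{\|x\|\le R}\ \sum_{i=1}^m i^{-3}\|B_ix-z_i\|,\qquad\|B_i\|_F\le1,$$

in which the dimension and the ranks of the matrices $B_i$ are arbitrary. Take the unit ball for $U_i$ and $b_i=\frac12\|\cdot\|^2$. Then $r_i=1$ and we may use $L_i=i^{-3}$.

Since $\sum_iL_i^{2/5}\le6$, Corollary 4.8 gives an expected error of at most $\varepsilon\le R$ with an expected number of calls of order $(R/\varepsilon)^{2/3}$, up to logarithmic factors. The number of summands enters only through these factors.

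For comparison, suppose that $\|B_1\|$ is of order one. The guarantee of [7] requires at least the order $m^{3/2}(R/\varepsilon)^2$ calls for every choice of probabilities, because $\Pi\sum_ip_i\ge m^{3/2}$ by Hölder's inequality. The guarantees for variance reduction require at least the order $R/\varepsilon$. On the class $\mathcal F(L_1,\dots,L_m)$, any method that calls all summands equally often needs the order $m(R/\varepsilon)^{2/3}$ calls for small $\varepsilon$. This follows from Theorem 5.1 with $\rho=(1,0,\dots,0)$.

## 7 Conclusions

For the problem and the random sweeping of [7], we determined the dimension-free minimax error under Frobenius norm bounds, for large $N$ and up to logarithmic factors. It equals $R\sum_iL_i(Np_i)^{-3/2}$. The upper bound holds for every $N\ge3$, every strongly convex mirror function and an additional convex term. It also holds for deterministic activations with bounded gaps.

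Three questions remain open. We have not determined the exact logarithmic factors. For small budgets and unequal summands, one would like to combine the present bound with variance reduction. Finally, an inexpensive rule with the properties in Theorem 3.4 would be needed to turn the saving in calls into a saving in running time.
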